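# Robustly Complete LTL Control Reduces to Graph Search for Generic and for Accessible Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robustly complete control synthesis computes a set of winning states that contains every state from which a specification can be enforced against disturbances of size $\delta$. Existing methods for nonlinear systems solve an infinite game over a deterministic automaton. This paper shows that, for two large classes of systems, it suffices to search for cycles in a graph and take a bounded number of predecessor steps. Full linear temporal logic (LTL) is then handled by a nondeterministic Büchi automaton $\mathcal A$. We consider a fixed discrete-time system with $n$ states, $m\ge1$ inputs ranging over a box, and label regions bounded by smooth algebraic hypersurfaces. For an open and dense set of $C^r$ dynamics, $2\le r\le\infty$, synthesis takes time $O(|\mathcal A|\delta^{-(n+m)})$, or alternatively $O(\log^2(|\mathcal A|/\delta))$ bits of working memory. The controller tolerates disturbances proportional to $\delta$. For every accessible analytic system, the same memory bound holds, and the time and the tolerance are polynomial. Constants depend on the system. Some restriction on the dynamics is necessary: for one fixed smooth deterministic system and one fixed $\delta$, the problem is 2EXPTIME-hard.

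## I. Introduction

### A. Background and motivation

Temporal logic control of a nonlinear system is usually solved as a two-player game, even when the system is deterministic. The opponent comes from discretization, since a grid cell has several successors under one input [2], [3]. Such methods can be made complete up to a robustness margin [4].

Li, Sun and Liu [1] obtain this guarantee without storing an abstraction. For Lipschitz dynamics and a specification $\varphi$ given by a deterministic Büchi automaton (DBA), they compute a set $W$ with
$$\mathrm{Win}^\delta(\varphi)\subseteq W\subseteq \mathrm{Win}^0(\varphi),\tag{1}$$
where $\mathrm{Win}^\delta$ is the winning set under disturbances of size $\delta$. Their worst-case bounds scale as $\delta^{-(3n+m)}\log(1/\delta)$ in time and $\delta^{-n}$ in memory. For full LTL they delete transitions from a nondeterministic Büchi automaton (NBA), which is sound but incomplete, and they judge the complete route through Rabin games impractical. Full LTL and parallel synthesis are left as future work.

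The two ends of (1) are of different kinds. The left end is a game, and LTL games are 2EXPTIME-complete [5]. The right end asks for a single trajectory, and finding a path that satisfies an LTL formula is PSPACE-complete [6]. This suggests the question: *is robustly complete synthesis a game problem or a path problem?*

Path search is known to suffice under structural assumptions. Deterministic abstractions exist for incrementally stable systems [7] and under stabilizability conditions [8]. Planning followed by tracking is established for particular robot models [9], and NBA-guided planning is sound for nonlinear systems [10]. Two works are closest to ours.

- Egidio, Alves Lima and Jungers [11] use local feedback to obtain deterministic abstractions of unstable piecewise-affine systems, and prove them sound.
- Liu [12] proves that a fine enough abstraction finds a controller if the system is locally controllable around a trajectory that satisfies the specification.

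We share with both the idea of absorbing quantization errors by feedback. The difficulty is completeness when no controllable trajectory is given. A winning strategy may use singular trajectories and graze the boundaries of the regions. It may also respond to a small perturbation by changing its entire future.

### B. Main contributions

The positive results assume a box of inputs and regular label boundaries (Assumption 1). They assume no stability or invertibility, and they use the exact labels, with no margin added to the specification.

*1) Generic systems:* For an open and dense set of $C^r$ dynamics, $r\ge2$, we obtain (1) for every NBA in time linear in the size of the product of the automaton and the state-input grid (Theorem 2). Other implementations need only polylogarithmic memory, or polylogarithmic parallel time.

*2) Accessible analytic systems:* Under this explicit condition the same conclusions hold on a polynomially finer grid (Theorem 1).

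*3) A lower bound:* For one fixed $C^\infty$ system, deciding between $\mathrm{Win}^\delta(\varphi)\neq\emptyset$ and $\mathrm{Win}^0(\varphi)=\emptyset$ is 2EXPTIME-hard (Theorem 3). The bounds above therefore cannot hold for all the systems of [1].

These are asymptotic results for a fixed system. The constants are not estimated and may be large, and no implementation is reported.

### C. Organization and notation

Section II formulates the problem, and Section III reduces it to the construction of a plan graph. Sections IV and V construct plan graphs for the two classes. Section VI discusses complexity and proves the lower bound. Section VII concludes.

*Notation:* Vectors carry the infinity norm, covectors (rows) the 1-norm, and matrices the induced norm. $B_a(x)$ is the closed cube of radius $a$ about $x$. The letter $C$ denotes constants that depend only on the system and may change from line to line. "Small" means below a threshold that depends only on the system.

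## II. Problem Formulation

### A. Systems and labels

The system $\mathcal S^\delta$ is
$$x_{t+1}=f(x_t,u_t)+d_t,\qquad u_t\in U,\quad \|d_t\|\le\delta .$$
Here $U\subset\mathbb R^m$, $m\geq 1$, is a compact rational box with nonempty interior, and $f$ is $C^2$ near $\mathbb R^n\times U$. The state space $X\subset\mathbb R^n$ is compact. The labeling $L$ maps $X$ to a finite alphabet $\Sigma$ and maps all other points to a symbol outside $\Sigma$. Fix an integer $\rho\geq1$ such that
$$\|f(x,u)-f(y,v)\|\le\rho(\|x-y\|+\|u-v\|)$$
near $X\times U$.

**Assumption 1** (in force throughout). The label regions are semialgebraic. There are polynomials $h_1,\dots,h_J$, with $\nabla h_i\ne0$ on $\Gamma_i=\{h_i=0\}$, such that $L$ is locally constant outside $\Gamma=\bigcup_i\Gamma_i$.

This allows all Boolean combinations of boxes, polytopes and ellipsoids.

A *segment* of length $k\ge1$ is a tuple $\zeta=(x_0,u_0,\dots,u_{k-1})$, with states $x_{t+1}=f(x_t,u_t)$. It is *admissible* if $x_0,\dots,x_k\in X$ and all $u_t\in U$. We write
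$$F_k(\zeta)=x_k,\qquad \Phi=\partial F_k/\partial x_0,\qquad \Psi=\partial F_k/\partial(u_0,\dots,u_{k-1}).$$

### B. Specifications and winning sets

A *specification* is a set $\varphi\subseteq\Sigma^\omega$. For a finite word $\sigma$, let $\varphi/\sigma=\{w:\sigma w\in\varphi\}$. A strategy $\kappa$ maps finite state histories to $U$. It *wins* $\varphi$ from $x_0$ in $\mathcal S^\delta$ if every resulting solution has its trace $L(x_0)L(x_1)\cdots$ in $\varphi$. The set of states from which some strategy wins is $\mathrm{Win}^\delta(\varphi)$.

Suppose $\kappa$ wins $\varphi$ from $y_0$ in $\mathcal S^\delta$. Call $y_0,y_1,\dots$ *consistent* if $\|y_{t+1}-f(y_t,\kappa(y_0,\dots,y_t))\|\le\delta$ at each step. An infinite consistent sequence has its trace in $\varphi$, and a finite one satisfies
$$y_t\in \mathrm{Win}^\delta\big(\varphi/L(y_0)\cdots L(y_{t-1})\big)\subseteq X.\tag{2}$$

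### C. The synthesis problem

The system is fixed. The input consists of $\delta\in\{\frac12,\frac14,\dots\}$ and an NBA $\mathcal A$ for $\varphi$, with $|\mathcal A|$ states and transitions in total. The task is to compute a set $W$ that satisfies (1). An LTL formula has an NBA of size $2^{O(|\varphi|)}$ whose transitions can be tested in polynomial space [13].

Algorithms access the system by two kinds of queries: evaluating $f$ to a given accuracy, and testing whether a product of intervals meets $\Gamma$ or a given label region. Queries and operations on $O(\log(|\mathcal A|/\delta))$-bit words take unit time. *Memory* means working memory in bits, excluding the read-only input and the write-only output.

## III. Control Synthesis from Plan Graphs

**Definition 1.** Let $0<\varepsilon\le\delta$, and let $E,T$ be positive integers. A *plan graph* is a finite directed graph $\mathcal G$ with edges labeled in $\Sigma$ and some distinguished vertices $\hat x\in\varepsilon\mathbb Z^n$, called *entries*, such that:

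- **(S)** If an infinite path from an entry $\hat x$ has label $w$, then $B_{E\varepsilon}(\hat x)\subseteq \mathrm{Win}^\varepsilon(\{w\})$.
- **(C)** For every $\varphi$ and every $x_0\in\mathrm{Win}^\delta(\varphi)$, the controller of $\mathcal S^\varepsilon$ can force the following at some time $t\le T$: the state $x_t$ lies in $B_{E\varepsilon}(\hat x)$ for an entry $\hat x$, and some infinite path from $\hat x$ has its label in $\varphi/L(x_0)\cdots L(x_{t-1})$.

Thus, after at most $T$ steps, the controller can announce the rest of the trace and then enforce it. In our constructions $E$ and $T$ do not depend on $\delta$. Vertices and edges can be named and recognized with $O(\log(1/\varepsilon))$ bits.

**Example 1.** The initial steps cannot be omitted. Let $f((a,b),u)=(b,u)$, and let the label be the sign of $a$. From $b=0$, the disturbance alone decides the second letter of the trace.

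Let $\mathrm{Pre}^\varepsilon(Y)$ be the set of $x\in X$ such that $B_\varepsilon(f(x,u))\subseteq Y$ for some $u\in U$. We approximate it in the manner of [1]. Put $\varepsilon'=\varepsilon/(8\rho+4)$, and cover $X$ by closed grid cells of side $\varepsilon'$. For a cell with center $c$ and an input $\hat u\in\varepsilon'\mathbb Z^m\cap U$, compute $y$ within $\varepsilon'$ of $f(c,\hat u)$. Let $P(Y)$ be the union of the cells for which some $\hat u$ gives $B_{3\varepsilon/4}(y)\subseteq Y$. Since $(2\rho+1)\varepsilon'=\varepsilon/4$, for small $\varepsilon$ we have
$$\mathrm{Pre}^\varepsilon(Y)\subseteq P(Y)\cap X\subseteq \mathrm{Pre}^{\varepsilon/2}(Y).\tag{3}$$

**Algorithm 1.**

1. Mark every vertex of the product $\mathcal G\times\mathcal A$ that can reach a cycle through an accepting state.
2. For each word $\sigma$ with $|\sigma|\le T$, let $Z_\sigma$ be the union of the cubes $B_{E\varepsilon}(\hat x)$ over the entries $\hat x$ such that $(\hat x,q)$ is marked for some state $q$ that $\mathcal A$ can reach by reading $\sigma$.
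3. Set $Y_\sigma=Z_\sigma$ if $|\sigma|=T$. For shorter words set
$$Y_\sigma=Z_\sigma\cup\bigcup_{a\in\Sigma}\big(L^{-1}(a)\cap P(Y_{\sigma a})\big).$$
4. Return $W=Y_\sigma$ for the empty word $\sigma$.

**Proposition 1.** *Algorithm 1 returns a set with $\mathrm{Win}^\delta(\varphi)\subseteq W\subseteq\mathrm{Win}^{\varepsilon/2}(\varphi)$. For fixed $E$ and $T$, it can be implemented in any one of the following ways:*

1. *in time $O(|\mathcal A||\mathcal G|+\varepsilon^{-(n+m)})$, once $\mathcal G$ is listed;*
2. *with $O(\log^2(|\mathcal A|/\varepsilon))$ bits of memory;*
3. *in parallel time $O(\log^2(|\mathcal A|/\varepsilon))$ on $(|\mathcal A|/\varepsilon)^{O(1)}$ processors.*

*Proof.* An entry contributes to $Z_\sigma$ exactly when an infinite path from it has its label in $\varphi/\sigma$. By (S), $Z_\sigma\subseteq\mathrm{Win}^\varepsilon(\varphi/\sigma)$. Backward induction with the second inclusion of (3) gives $Y_\sigma\subseteq\mathrm{Win}^{\varepsilon/2}(\varphi/\sigma)$.

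By the first inclusion of (3), $Y_\sigma$ contains every state from which, after the labels $\sigma$, the event in (C) can be forced within $T-|\sigma|$ steps. Hence $\mathrm{Win}^\delta(\varphi)\subseteq W$.

Step 1 takes linear time using strongly connected components [14]. There are boundedly many words $\sigma$. Each $Y_\sigma$ is a union of intersections of cells with label regions, so each test in $P$ involves boundedly many cells and queries. This gives the first bound.

For the second, recompute each mark when it is needed, using Savitch's reachability algorithm [15]. Steps 2 and 3 then form a recursion of bounded depth with logarithmic counters. For the third, compute reachability by repeated squaring of the adjacency matrix. ∎

## IV. Accessible Analytic Systems Have Plan Graphs

**Assumption 2.** The map $f$ is real analytic near $\mathbb R^n\times U$. There is $N$ such that $F_N(x,U^N)$ has nonempty interior for every $x\in X$.

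This is forward accessibility [16] in $N$ steps. By Sard's theorem, it says that for each $x$ *some* input sequence gives $\operatorname{rank}\Psi=n$. It holds for controllable linear systems and for the sampled car model of [1]. For analytic systems, such nonsingular input sequences are known to be dense [17]. We need a quantitative version that works against a strategy which reacts to each perturbation.

On segments of length $N$, define the analytic function
$$G=\det(\Psi\Psi^{\mathsf T})\prod_{i=1}^J h_i\circ F_N .$$
For $\zeta\in X\times U^j$ and $0\le j\le N$, let $G_j(\zeta)$ be the maximum of $|G|$ over the remaining $N-j$ inputs in $U$. Each $G_j$ is Lipschitz and subanalytic. For fixed $x\in X$, no factor of $G$ vanishes identically in the inputs, so neither does $G$. Hence $\min_XG_0>0$.

**Lemma 1.** *Under Assumption 2, there is an integer $\nu_1\geq 2$ with the following property. If $j<N$, $0<a\le1/2$ and $G_j(\zeta)\ge a$, then every cube of radius $a$ in $U$ contains a cube of radius $a^{\nu_1}$ on which $G_{j+1}(\zeta,\cdot)\ge a^{\nu_1}$.*

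*Proof.* Łojasiewicz's inequality [18, Thm. 6.4] states that if $M$ and $g$ are continuous subanalytic functions on a compact subanalytic set, and $M=0$ implies $g=0$, then $|M|\ge c|g|^{\nu_0}$ for some $c,\nu_0>0$. Apply it on the set of $(\zeta,u,a)$ with $a\ge0$ and $B_a(u)\subseteq U$, to
$$M=\max_{B_{a/2}(u)}G_{j+1}(\zeta,\cdot),\qquad g=aG_j(\zeta).$$
If $M=0$ and $a>0$, then $G(\zeta,\cdot)$ vanishes on an open set, so $G_j(\zeta)=0$. Thus $M\ge ca^{2\nu_0}$ whenever $G_j(\zeta)\ge a$. Take a cube about a maximizer and use the Lipschitz bound. Since $a\le1/2$, a larger exponent absorbs the constants. ∎

**Theorem 1.** *Under Assumptions 1 and 2, there is $\nu$ such that, for every NBA $\mathcal A$ and every $\delta$, one can compute $W$ with*
$$\mathrm{Win}^\delta(\varphi)\subseteq W\subseteq\mathrm{Win}^{\delta^\nu}(\varphi).$$
*This can be done in time $|\mathcal A|\,\delta^{-O(1)}$, or with $O(\log^2(|\mathcal A|/\delta))$ bits of memory, or in parallel time $O(\log^2(|\mathcal A|/\delta))$ on $(|\mathcal A|/\delta)^{O(1)}$ processors.*

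*Proof.* Winning sets grow as $\delta$ decreases, so it suffices to treat small $\delta$. Put
$$a_0=\delta/(6\rho),\quad a_{j+1}=a_j^{\nu_1},\quad \gamma=a_N^2,\quad\varepsilon=\gamma^3 .$$
The entries are the points of $\varepsilon\mathbb Z^n\cap X$. Consider two entries $\hat x,\hat x'$ and a segment $\hat\zeta=(\hat x,\hat u)$ of length $N$, with inputs in $\varepsilon\mathbb Z^m$ and states $x_t$. Join $\hat x$ to $\hat x'$ by a new path labeled $L(x_0)\cdots L(x_{N-1})$ if, for all $t<N$,
$$\det(\Psi\Psi^{\mathsf T})\ge\gamma,\quad B_\gamma(x_t)\subseteq X\setminus\Gamma,\quad B_\gamma(\hat u_t)\subseteq U,\quad \|F_N(\hat\zeta)-\hat x'\|\le C_0\varepsilon.\tag{4}$$
Here $C_0-1$ is a Lipschitz constant of $F_N$. The test may be approximate. It must reject when (4) fails, and accept when (4) holds with $2\gamma$ and $C_0/2$.

*Property (S).* Let $\|x-\hat x\|\le E\varepsilon$. Apply the inputs $\hat u+K(x-\hat x)$, where $K=-\Psi^{\mathsf T}(\Psi\Psi^{\mathsf T})^{-1}\Phi$. Then $\Phi+\Psi K=0$ and $\|K\|\le C/\gamma$.

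In $\mathcal S^\varepsilon$, the inputs and states differ from those of $\hat\zeta$ by at most $CE\varepsilon/\gamma\le\gamma$. So the inputs lie in $U$ and the labels agree. By Taylor's formula, the final distance to $\hat x'$ is at most
$$C(E\varepsilon/\gamma)^2+C\varepsilon=(CE^2\gamma+C)\varepsilon .$$
Fix $E\ge2C$. This is at most $E\varepsilon$ for small $\delta$, and the argument repeats along the path.

*Property (C).* Let $\kappa$ win $\varphi$ from $x_0$ in $\mathcal S^\delta$. We choose inputs for $\mathcal S^\varepsilon$ so as to maintain
$$G_j(x_{t-j},u_{t-j},\dots,u_{t-1})\ge a_j\qquad(0\le j\le\min(t,N)).\tag{5}$$
The case $j=0$ holds for small $\delta$.

At time $t$, take $u'$ within $2a_0$ of $\kappa(x_0,\dots,x_t)$ with $B_{2a_0}(u')\subseteq U$. Starting from $B_{a_0}(u')$, apply Lemma 1 successively for $j=0,\dots,\min(t,N-1)$. Step $j$ gives a subcube of radius $a_{j+1}$ on which
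$$G_{j+1}(x_{t-j},u_{t-j},\dots,u_{t-1},\cdot)\ge a_{j+1}.$$
Choose $u_t$ in the last cube. Since $3\rho a_0+\varepsilon\le\delta$, the states remain consistent with $\kappa$. They stay in $X$ by (2), and (5) holds at time $t+1$.

The controller plays in this way for $T=N$ steps. Consider the continuation in which all later disturbances are zero. Its trace lies in $\varphi$. By (5) with $j=N$, each factor of $G(x_{t-N},u_{t-N},\dots,u_{t-1})$ has modulus at least $a_N/C$ for every $t\geq N$.

The endpoint of that segment is within $C\varepsilon$ of $x_t$, so $x_t$ has distance at least $a_N/C$ from $\Gamma$. Cut the continuation at times $N,2N,\dots$ and round the pieces to the grid. Since $\gamma=a_N^2$, they satisfy (4) with $2\gamma$ and $C_0/2$, and their labels are unchanged. This proves (C), and Proposition 1 completes the proof. ∎

## V. Generic Systems Have Plan Graphs of Linear Size

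We now achieve $\varepsilon$ proportional to $\delta$. Small input perturbations no longer suffice to avoid singular trajectories, so these must be tracked.

### A. Nondegenerate systems

**Definition 2.** A segment of length $k$ is

- *correctable* if $\operatorname{Im}\Phi\subseteq\operatorname{Im}\Psi$;
- a *fold* if its states avoid $\Gamma$, its inputs are interior to $U$, $\operatorname{rank}\Psi=n-1$, and the quadratic form $w\mapsto p\,\partial_u^2F_k[w,w]$ is not identically zero on $\ker\Psi$, where $p\ne0$ and $p\Psi=0$;
- *grazing* (for $i$) if $x_k\in\Gamma_i$ and $\nabla h_i(x_k)\Psi=0$.

A segment that contains a correctable subsegment is correctable, because any initial error can be cancelled to first order within that subsegment.

**Example 2.** Let $f(x,u)=2x-u^2$, $U=[-1,1]$ and $0\notin\Gamma$. The segments that rest at $x=u=0$ are folds, and none is correctable. Such an equilibrium survives every $C^2$-small perturbation. A negative error can never be undone. A reference that is pushed slightly downward at every step can nevertheless be tracked.

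Put $\ell=2n(n+1)$ and $N=(2n+2)\ell$.

**Definition 3.** The map $f$ is *nondegenerate* if:

- **(N1)** every admissible segment of length $N$ is correctable or contains a fold;
- **(N2)** every admissible segment of length $k\le2N$ that is grazing for $i$ has $\nabla h_i(x_k)\Phi\ne0$;
- **(N3)** no admissible segment is a concatenation of $n+1$ grazing segments of lengths at most $N$.

The space $C^r=C^r(\mathbb R^{n+m},\mathbb R^n)$ carries the topology of uniform convergence of derivatives on compact sets. Part of the next result is a discrete-time analogue of the corank-one theorems for singular trajectories [19], [20].

**Proposition 2.** *Nondegenerate maps are dense in $C^r$ for $2\le r\le\infty$.*

*Proof.* We may start from a $C^\infty$ map. The endpoint maps of $f_a(x,u)=f(x+a,u)-a$ are $F_k(x+a,u)-a$. By parametric transversality, for almost every $a\in\mathbb R^n$ they are transverse to every $\Gamma_i$, which gives (N2). Condition (N2) is open by compactness. It remains to obtain (N1) and (N3) by a further small perturbation.

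*Counting principle.* We use the following consequence of the multijet transversality theorem [21, Ch. II, Thm. 4.13]. Given a finite union of submanifolds of codimension greater than $e(n+m)$ in the space of 2-jets at $e$ distinct points, the multijet of a residual set of smooth maps avoids it.

Associate with a segment the directed graph whose vertices are its distinct states and whose edges are its distinct pairs $(x_t,u_t)$. Suppose there are $v$ vertices and $e$ edges, and let $\beta=e-v+1$ be the cycle rank. Each edge carries its source, its input, its target, and the derivatives
$$A=\partial_xf,\qquad B=\partial_uf,\qquad H=D^2f .$$
These are independent multijet coordinates. The incidences of the graph have codimension $n(2e-v)$. Hence, generically, no segment with this graph satisfies further semialgebraic conditions of codimension greater than
$$me+n(1-\beta).\tag{6}$$
Only finitely many graphs and conditions occur below. We count dimensions fiberwise, choosing first the states, inputs and auxiliary covectors or subspaces, then the $A$'s, then the $B$'s, and then the $H$'s.

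*Step 1: noncorrectable segments have $\beta\le1$.* Such a segment has a covector $p_k$ with $p_k\Psi=0$ and $p_k\Phi\ne0$. The covectors $p_t=p_{t+1}A_t$ are then all nonzero, and $p_{t+1}B_t=0$. This imposes at least $m$ linear conditions on the matrix $B$ of each edge. The direction of $p_k$ has $n-1$ parameters, so the codimension is at least $me-n+1$. This exceeds (6) when $\beta\ge2$.

*Step 2: an admissible noncorrectable segment of length $\ell$ with distinct states contains a fold.* Choose $2n$ subsegments of length $n$ with no states in common. Each has $\operatorname{rank}\Psi\le n-1$. One that is not a fold has one of four defects:

- (a) a state lies in $\Gamma$, or an input lies in $\partial U$;
- (b) some $A_t$ is singular;
- (c) all $A_t$ are invertible and $\operatorname{rank}\Psi\le n-2$;
- (d) $\operatorname{rank}\Psi=n-1$ and the quadratic form vanishes on $\ker\Psi$.

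Each defect adds at least one to the codimension in Step 1. This is clear for (a) and (b). In (c), the $nm$ columns of $\Psi$ range freely over a hyperplane as the $B_t$ range over the solutions of $p_{t+1}B_t=0$. Failing to span that hyperplane is a proper algebraic condition.

For (d), let $\xi_t$ and $\xi'_t$ be the first-order state variations caused by input variations $w$ and $w'$. The polarized form is
$$\sum_t p_{t+1}H_t\big[(\xi_t,w_t),(\xi'_t,w'_t)\big].\tag{7}$$
As $nm>n-1$, we may take $w=w'\ne0$ in $\ker\Psi$. The edges are distinct, so (7) is a nonzero linear function of the $H_t$.

Different subsegments involve disjoint jet coordinates. If all $2n$ have a defect, the codimension is at least $me+n+1$, which exceeds (6).

*Step 3: an admissible noncorrectable segment that runs $2n$ times around a simple cycle of length $k\le\ell$ is a fold.* Here (6) equals $mk$. Let $M$ and $\Psi_1$ be the matrices $\Phi$ and $\Psi$ of one turn. By the Cayley–Hamilton theorem, for $n$ or more turns the left kernel of $\Psi$ is
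$$V=\{p:\ pM^j\Psi_1=0\text{ for all }j\ge0\}.$$
The subspace $V'=VM^{2n}\subseteq V$ has dimension $d\ge1$, and $V'M=V'$. So the spaces $V_k=V'$ and $V_t=V_{t+1}A_t$ all have dimension $d$.

The choice of $V'$ has $d(n-d)$ parameters. They are offset by the $d(n-d)$ linear conditions $V_1A_0\subseteq V'$ on $A_0$. The equations $V_{t+1}B_t=0$ give $dmk$ further conditions. Thus, generically, $d=1$ and no additional condition of positive codimension holds.

This excludes (a). It also excludes (b), since the linear space of permitted $A_0$ contains invertible matrices. Therefore $V=V'$ and $\operatorname{rank}\Psi=n-1$.

To exclude (d), take $w\ne0$ in $\ker\Psi$ supported on the first $n$ turns. Choose an edge of the cycle at which $w$ is nonzero, first in turn $j_0$ and last in turn $j_1$. Let $w'$ be $w$ delayed by $j_1-j_0$ turns. Then $w'\in\ker\Psi$, and there is exactly one passage through this edge at which both $w_t$ and $w'_t$ are nonzero. So the block $\partial_u^2f$ of this edge enters (7) through a single nonzero term. The vanishing of (7) is an additional condition of positive codimension.

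*Step 4: (N1).* Take an admissible noncorrectable segment of length $N$. All its subsegments are noncorrectable. If one of length $\ell$ has distinct states, apply Step 2.

Otherwise a simple cycle closes within the first $\ell$ steps. The segment follows this cycle until it takes a new edge, if it ever does. From then on it visits only new states, since $\beta\le1$, so this final part has length less than $\ell$. At least $N-2\ell=2n\ell$ steps are spent on the cycle, and Step 3 applies.

*Step 5: (N3).* By (N2), the covectors obtained from $\nabla h_i$ by propagating backward along each grazing piece are nonzero. They impose at least $me$ conditions on the $B$'s and involve no free parameter. The endpoints of the pieces lie in $\Gamma$. This gives $n+1$ more conditions if $\beta=0$, and at least one more if $\beta\ge1$. In both cases (6) is exceeded. ∎

### B. Templates

Near a fold, the endpoint can be moved throughout a fixed open cone.

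**Lemma 2.** *Let $\bar\zeta$ be a fold of length $k$ with states $\bar x_t$. There are $b\in\mathbb Q^n$ and $\alpha,\eta>0$ such that the cubes $B_{2\alpha}(\bar x_t)$ avoid $\Gamma$ and the following holds. If $\|(x,u)-\bar\zeta\|\le\eta$, $0<s\le\eta$ and $\|v-sb\|\le s$, then*
$$F_k(x,u')=F_k(x,u)+v\quad\text{for some }u'\in U^k,$$
*and the states of both $(x,u)$ and $(x,u')$ lie in the cubes $B_\alpha(\bar x_t)$. The same data work for all maps sufficiently $C^2$-close to $f$.*

*Proof.* Write $\bar\zeta=(\bar x,\bar u)$, and choose $\alpha$ so that the cubes avoid $\Gamma$. Use linear coordinates $(y',y'')\in\mathbb R^{n-1}\times\mathbb R$ on the endpoint, with $y''=py$. Let $\xi$ be the orthogonal projection of $u-\bar u$ onto $\ker\Psi$.

Since $\operatorname{Im}\Psi=\ker p$, the inverse function theorem makes $(x,y',\xi)$ a chart near $\bar\zeta$. Restrict it to a product of balls on which the inputs lie in $U$ and the states lie within $\alpha$ of the $\bar x_t$. In this chart $F_k=(y',g(x,y',\xi))$. Let $C_g$ be a Lipschitz constant of $g$.

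The Hessian of $g(\bar x,\bar y',\cdot)$ at $0$ is the form in Definition 2, so this function is not constant. After changing the sign of $p$ if necessary, there is $\xi^*$ with $g(\bar x,\bar y',\xi^*)>g(\bar x,\bar y',0)$. For $(x,y',\xi)$ near the center of the chart and small $v$ with $v''\ge C_g\|v'\|$,
$$g(x,y'+v',\xi)\le g(x,y',\xi)+v''\le g(x,y'+v',\xi^*).$$
The intermediate value theorem between $\xi$ and $\xi^*$ gives $u'$. Choose $b$ with $B_1(b)$ inside the cone $v''\ge C_g\|v'\|$, and then choose $\eta$. The size of the chart, the Lipschitz bound and the strict inequality can all be taken uniform near $f$. ∎

A *template* is a segment $\tau$ of length at most $N$ with rational coordinates, together with a rational radius $\eta_\tau>0$. It must be of one of two kinds.

- A *linear template* comes with a matrix $K_\tau$ such that $\|\Phi+\Psi K_\tau\|\le1/2$ at every segment within $2\eta_\tau$ of $\tau$.
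- A *fold template* comes with a fold $\bar\zeta$ and data $b_\tau,\alpha,\eta$ from Lemma 2. Every segment within $\eta_\tau$ of $\tau$ must end with a subsegment within $\eta/2$ of $\bar\zeta$.

Call a segment *$\gamma$-grazing* (for $i$) if $|h_i(x_k)|+\|\nabla h_i(x_k)\Psi\|\le\gamma$.

**Lemma 3.** *If $f$ is nondegenerate, there are finitely many templates and a number $\gamma>0$ such that $|h_i|+\|\nabla h_i\|\ge\gamma$ on $X$ for all $i$, and:*

- **(T1)** *every admissible segment of length $N$ has a prefix within $\eta_\tau/4$ of a template $\tau$;*
- **(T2)** *an admissible segment of length $k\le2N$ that is $\gamma$-grazing for $i$ has $\|\nabla h_i(x_k)\Phi\|\ge\gamma$, and has no prefix within $\eta_\tau$ of a linear template $\tau$;*
- **(T3)** *there is no sequence of $n+1$ admissible $\gamma$-grazing segments of lengths at most $N$, each starting within $\gamma$ of the end of the previous one.*

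*These properties, and those defining the templates, hold with the same data on a $C^2$-neighborhood of $f$.*

*Proof.* The admissible grazing segments of each length up to $2N$ form a compact set. By (N2), none is correctable, so none has a correctable prefix.

Take an admissible segment of length $N$. If it is correctable, solve $\Phi+\Psi K=0$. Choose a nearby linear template whose closed $\eta_\tau$-ball contains no prefix of the grazing segments above. If it is not correctable, (N1) gives a prefix ending with a fold, and we choose a nearby fold template. In both cases choose the radius first, and then a rational center at distance less than $\eta_\tau/4$. A finite subcover gives (T1), for $f$ and for nearby maps.

Suppose (T2) or (T3) failed along sequences $f_j\to f$ and $\gamma_j\to0$. A limit of the counterexamples would contradict (N2), the choice of the linear templates, or (N3). ∎

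In the next two subsections, $f$ is any map in such a neighborhood.

### C. Plans and tracking

Fix a grid size $\varepsilon$, a margin $\mu$ and a push size $s$. Let $\hat f$ be the value of $f$ computed to accuracy $\varepsilon$.

**Definition 4.** A *plan* is an infinite sequence $(\hat x_t,\hat u_t)\in\varepsilon\mathbb Z^{n+m}$, divided into consecutive blocks. Each block is assigned a template $\tau$ of the same length, and:

- **(P1)** $B_\mu(\hat x_t)\subseteq X\setminus\Gamma$ and $B_\mu(\hat u_t)\subseteq U$.
- **(P2)** The first state and the inputs of each block form a segment within $\eta_\tau$ of $\tau$.
- **(P3)** At the last step of a block with a fold template, $\|\hat x_{t+1}-\hat f(\hat x_t,\hat u_t)-sb_\tau\|\le s/2$. At every other step, $\|\hat x_{t+1}-\hat f(\hat x_t,\hat u_t)\|\le(\rho+2)\varepsilon$.

In (P3), the choice among successors belongs to the planner.

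**Lemma 4.** *There are constants $E<R$ such that the following holds for all small $\mu,s\ge R\varepsilon$. Let $\hat x_0,\hat u_0,\dots,\hat x_k$ be a block satisfying (P1)–(P3), except that $\hat x_0$ is exempt from (P1). From every $x_0\in X\cap B_{E\varepsilon}(\hat x_0)$, the controller of $\mathcal S^\varepsilon$ can ensure that $L(x_t)=L(\hat x_t)$ for $0<t<k$ and that $x_k\in B_{E\varepsilon}(\hat x_k)$.*

*Proof.* The constants $C$ below do not depend on $E$, $\mu$ or $s$. By (P3), the states of the segment $(\hat x_0,\hat u)$ are within $C\varepsilon$ of the $\hat x_t$, apart from a final push.

For a linear template, apply $\hat u+K_\tau(x_0-\hat x_0)$. The inputs and states deviate from the plan by at most $CE\varepsilon$. This is at most $\mu$ when $R$ is large, so the inputs lie in $U$ and the labels agree. By the mean value inequality,
$$\|x_k-\hat x_k\|\le E\varepsilon/2+C\varepsilon .$$
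Take $E\ge2C$.

For a fold template, apply $\hat u$ until the time $a$ at which the fold starts. Up to then, the errors are at most $CE\varepsilon\le\mu$. The segment $\zeta=(x_a,\hat u_a,\dots,\hat u_{k-1})$ is within $\eta$ of $\bar\zeta$. The vector $v=\hat x_k-F_{k-a}(\zeta)$ satisfies
$$\|v-sb_\tau\|\le s/2+CE\varepsilon\le s .$$
Apply the inputs $u'$ of Lemma 2. The final error is due only to the disturbances, so it is at most $C\varepsilon\le E\varepsilon$. For $a\le t<k$, both $x_t$ and $\hat x_t$ lie in $B_{2\alpha}(\bar x_{t-a})$, on which $L$ is constant. ∎

### D. From a strategy to a plan

We must now extract from a winning strategy a reference that keeps a distance proportional to $\delta$ from $\Gamma$. Perturbing only the current input may not move the next state away from $\Gamma$. We therefore also revise recent inputs, by amounts that decrease geometrically with their age. The revisions preserve all past labels. Their effect on the next state is presented to the strategy as a disturbance.

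**Lemma 5.** *There are rational $c_1,c_2>0$ such that the following holds for small $\delta$, with $\lambda=c_1\delta$, $s=4\lambda$ and $\mu=c_2\lambda$. For every $\varphi$ and $x_0\in\mathrm{Win}^\delta(\varphi)$, at least one of the following exists.*

**(A)** *A sequence $x_{t+1}=f(x_t,u_t)+v_t$ with trace in $\varphi$, such that $B_{2\mu}(u_t)\subseteq U$ for $t\ge0$ and $B_{2\mu}(x_t)\subseteq X\setminus\Gamma$ for $t\ge1$. It is divided into blocks, each within $3\eta_\tau/4$ of a template $\tau$. At the last step of a fold block $\|v_t-sb_\tau\|\le s/4$, and otherwise $v_t=0$.*

**(B)** *An admissible $\gamma$-grazing segment from $x_0$ of length $k\le N$, such that $B_{2\mu}(x_t)\subseteq X\setminus\Gamma$ for $0<t<k$ and*
$$B_{\delta/2}(x_k)\subseteq\mathrm{Win}^\delta\big(\varphi/L(x_0)\cdots L(x_{k-1})\big).$$

*Proof.* Put $D=2N(n+m)$ and $\theta=1/(16DJ)$.

**Claim.** For any affine functions $a_1,\dots,a_J$ on $[-1,1]^d$, where $d\le D$, there is a subcube of radius $\theta$ on which $|a_i|\ge\theta\max_{[-1,1]^d}|a_i|$ for all $i$.

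To prove this, discard zero functions and normalize so that $\max|a_i|=|a_i(0)|+\|\nabla a_i\|=1$. Within $[-\frac12,\frac12]^d$, the set $\{|a_i|<2\theta\}$ is empty if $\|\nabla a_i\|\le1/2$. Otherwise some partial derivative has modulus at least $1/(2D)$, and the set has volume at most $8D\theta$. These sets have total volume at most $1/2$. Center the subcube at a point outside them. This proves the claim.

*Invariants.* Let $\kappa$ win $\varphi$ from $x_0$ in $\mathcal S^\delta$. We construct products $\Omega_t$ of cubes, with one cube for each $u_j$ and one for each $v_j$, $j<t$. The cube of $v_j$ is $\{0\}$ unless step $j$ ends a fold block. Once created, a cube only shrinks. A point $\omega\in\Omega_t$ determines states $x_0,x_1(\omega),\dots,x_t(\omega)$. Let $y_t$ be the value of $x_t$ at the center of $\Omega_t$. We maintain:

- (I1) The sequence $y_0,\dots,y_t$ is consistent with $\kappa$.
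- (I2) Apart from the cubes $\{0\}$ above, the cubes of index $j$ have radius $\theta^{t-j}\lambda$ if $j>t-2N$, and radius zero otherwise.
- (I3) For $\omega\in\Omega_t$ and $1\le j\le t$, we have $B_{2\mu}(x_j(\omega))\subseteq X\setminus\Gamma$ and $L(x_j(\omega))=L(y_j)$.

These hold trivially for $t=0$. Call a variable *free* if its cube has positive radius.

*Adding a step.* Let $u^\circ=\kappa(y_0,\dots,y_t)$. Choose $u'$ within $2\lambda$ of $u^\circ$ with $B_{2\lambda}(u')\subseteq U$, and give $u_t$ the cube $B_\lambda(u')$. Suppose the current block began at time $t_0\le t$. Let $\zeta=(x_{t_0},u_{t_0},\dots,u_t)$, evaluated at the centers of all cubes.

If $\zeta$ is within $\eta_\tau/2$ of some template $\tau$, end the block and assign that template to it. If it is a fold template, give $v_t$ the cube $B_\lambda(sb_\tau)$. Call the enlarged product $\Omega'$.

Only the last $2N$ steps have free variables, so every state varies by at most $C\lambda$ over $\Omega'$. Hence the endpoint of $\zeta$ and all the points $x_{t+1}(\omega)$ lie within $C_1\lambda$ of $f(y_t,u^\circ)$, where $C_1$ does not depend on $c_1$. Choose $c_1\le1/(2C_1)$, so that this distance is at most $\delta/2$. By (2), these points lie in $X$, and $\zeta$ is admissible.

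Every block ends within $N$ steps. Indeed, if $\zeta$ has length $N$, then (T1) gives a prefix within $\eta_\tau/4$ of a template. When that prefix was current, it differed from its present value by at most $C\lambda\le\eta_\tau/4$, so the block ended then.

If $t_0=0$ and $\zeta$ is $\gamma$-grazing, stop. Every $z$ within $\delta/2$ of the endpoint of $\zeta$ makes $y_0,\dots,y_t,z$ consistent. So (2) and (I3) give (B).

*Sensitivity.* Otherwise fix $i$, and let $g_i(\omega)=h_i(x_{t+1}(\omega))$. We show that, at the center of $\Omega'$,
$$|g_i|+\|\text{gradient of }g_i\text{ in the free variables}\|\ge\gamma.\tag{8}$$
All inputs and pushes of the current block and of the preceding block are free.

If $v_t$ is free, (8) follows from $|h_i|+\|\nabla h_i\|\ge\gamma$. So suppose $v_t=0$. If $\zeta$ is not $\gamma$-grazing for $i$, the inputs of $\zeta$ give (8). If it is, then $t_0>0$ and there are two cases.

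- The preceding block has a fold template. The gradient of $g_i$ in $v_{t_0-1}$ is $\nabla h_i\,\Phi(\zeta)$, which has norm at least $\gamma$ by (T2).
- The preceding block has a linear template $\tau$. The two blocks form an admissible segment of length at most $2N$, with a prefix within $\eta_\tau/2+C\lambda\le\eta_\tau$ of $\tau$. By (T2), this segment is not $\gamma$-grazing for $i$, and its inputs give (8).

*Shrinking.* Let $a_i$ be the first-order Taylor polynomial of $g_i$ at the center of $\Omega'$. By (8) and (I2), $\max_{\Omega'}|a_i|\ge\gamma\theta^{2N}\lambda$. Rescale $\Omega'$ to a unit cube and apply the claim. We obtain a copy of $\Omega'$, scaled by $\theta$ and contained in $\Omega'$, on which
$$|g_i|\ge\gamma\theta^{2N+1}\lambda-C\lambda^2\ge\tfrac12\gamma\theta^{2N+1}\lambda\qquad(1\le i\le J).$$
For a suitable $c_2\le1/2$, the cube $B_{2\mu}(x_{t+1}(\omega))$ therefore avoids $\Gamma$. The copy is connected, so $L(x_{t+1}(\omega))$ is constant on it. Replace its cubes of index $t+1-2N$, if any, by their centers, and call the result $\Omega_{t+1}$. Then (I1)–(I3) hold at $t+1$.

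*The limit.* If the construction never stops, every cube eventually becomes a point. By (I3), the resulting sequence has the same trace as $y_0,y_1,\dots$, which lies in $\varphi$ by (I1). Each block moves by at most $C\lambda\le\eta_\tau/4$ after it ends. This gives (A). ∎

### E. Robustly complete control synthesis

**Theorem 2.** *Fix $X$, $U$ and $L$ satisfying Assumption 1, and let $2\le r\le\infty$. For every $f$ in an open and dense subset of $C^r$, which contains all nondegenerate maps, there is $c>0$ with the following property. For every NBA $\mathcal A$ and every $\delta$, one can compute $W$ with*
$$\mathrm{Win}^\delta(\varphi)\subseteq W\subseteq\mathrm{Win}^{c\delta}(\varphi).$$
*This can be done in time $O(|\mathcal A|\,\delta^{-(n+m)})$, or with $O(\log^2(|\mathcal A|/\delta))$ bits of memory, or in parallel time $O(\log^2(|\mathcal A|/\delta))$ on $(|\mathcal A|/\delta)^{O(1)}$ processors.*

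*Proof.* Take the union of the neighborhoods in Lemma 3. It is open, and it is dense by Proposition 2. As before, we may assume that $\delta$ is small. Take $\mu$ and $s$ from Lemma 5, and put $\varepsilon=c_3\delta$ with a small rational constant $c_3$.

The entries of $\mathcal G$ are the grid points $\hat x\in X$. They represent beginnings of blocks. The other vertices are triples $(\hat x,\tau,j)$, which represent step $j>0$ of a block with template $\tau$. Each step permitted by (P1)–(P3) gives an edge, labeled by the label of its source point. Condition (P2) can be checked one step at a time, because distances use the infinity norm.

The infinite paths from entries are exactly the plans. Since $s/\varepsilon$ is constant, each vertex and input have boundedly many successors. So $\mathcal G$ can be listed in time $O(\delta^{-(n+m)})$.

Property (S) follows from Lemma 4, block by block. The labels at the beginnings of blocks agree because $E\varepsilon\le\mu$.

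For (C), apply Lemma 5 at $x_0$. In case (A), round the states and inputs to the grid. Then
$$\|\hat x_{t+1}-\hat f(\hat x_t,\hat u_t)-v_t\|\le(\rho+2)\varepsilon\le s/4 .$$
So (P1)–(P3) hold, except possibly (P1) at $\hat x_0$, and the labels at times $t\ge1$ are unchanged. The blocks after the first form a plan. Lemma 4 takes the controller through the first block and achieves the event in (C).

In case (B), apply the inputs of the segment. In $\mathcal S^\varepsilon$ the errors are at most $C\varepsilon\le\min(\mu,\delta/2,\gamma)$. The labels before time $k$ are therefore as predicted. The actual state at time $k$ lies in $\mathrm{Win}^\delta$ of the residual specification. Apply Lemma 5 again from this state.

By (T3), case (B) occurs at most $n$ times before case (A) occurs. Hence (C) holds with $T=(n+1)N$, and Proposition 1 applies. ∎

**Remark 1.** The proofs of Theorems 1 and 2 also describe the controller. For at most $T$ steps it uses the inputs found by $P$. It then follows a path to an accepting cycle of $\mathcal G\times\mathcal A$, repeats the cycle, and tracks one block at a time. The nondeterminism of $\mathcal A$ is harmless because the remaining trace is known before a run is chosen.

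## VI. Complexity Analysis

### A. Comparison

Table I compares the worst-case dependence on $\delta$. In the last two rows, the time and memory bounds belong to different implementations. The first row applies to a wider class of systems and has explicit grid parameters.

**Table I.** Cost of computing a set that satisfies (1), for a fixed system and automaton.

| Method | Dynamics | Automaton | Time | Memory |
|---|---|---|---|---|
| [1] | Lipschitz | DBA | $O(\delta^{-(3n+m)}\log\frac1\delta)$ | $O(\delta^{-n})$ cells |
| Theorem 1 | analytic, accessible | NBA | $\delta^{-O(1)}$ | $O(\log^2\frac1\delta)$ bits |
| Theorem 2 | open dense subset of $C^r$ | NBA | $O(\delta^{-(n+m)})$ | $O(\log^2\frac1\delta)$ bits |

Following the relaxed problem of [1], define *relaxed realizability* as the task of giving a correct one of the two answers "$\mathrm{Win}^0(\varphi)\ne\emptyset$" and "$\mathrm{Win}^\delta(\varphi)=\emptyset$". Testing $W$ for emptiness solves it.

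**Corollary 1.** *Fix a system covered by Theorem 1 or 2, with $f$, the $h_i$ and the label regions given by polynomials with rational coefficients. Relaxed realizability for LTL is solvable in space polynomial in $|\varphi|+\log(1/\delta)$. It is PSPACE-hard for some such system.*

*Proof.* By quantifier elimination, each query amounts to evaluating fixed polynomials. Use the memory bound with the NBA of [13], generated on demand.

For hardness, take $f(x,u)=u$ and label disjoint intervals by the letters of $\Sigma$. For small fixed $\delta$, every word can be enforced. The problem is then LTL satisfiability, which is PSPACE-hard [6]. It remains so over a fixed alphabet, because letters can be transmitted bit by bit, with a marker at the start of each letter. ∎

### B. The hypotheses on the dynamics cannot be dropped

The construction below hides an opponent inside a deterministic system. It uses the standard simulation of stack machines by piecewise-affine maps [22], [23].

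**Theorem 3.** *There are $\delta_0>0$ and a $C^\infty$ system with $n=4$ and $m=1$, satisfying Assumption 1 and with queries answerable in polynomial time, for which relaxed LTL realizability at $\delta=\delta_0$ is 2EXPTIME-hard. In particular, it cannot be solved in time $2^{O(|\varphi|)}$ or in polynomial space.*

*Proof.* In each round of an LTL game, a protagonist chooses $o\in O$ and an opponent replies with $i\in I$. Deciding whether the protagonist can enforce a formula $\chi$ is 2EXPTIME-complete [5]. Bit-by-bit transmission, with the markers supplied by the protagonist, lets us fix $O$ and $I$. If the protagonist cannot win, the opponent has a finite-state winning strategy that can be computed from $\chi$ [24].

*The machine.* Fix a deterministic two-stack machine that reads one letter of $O$ at each step. Its control states are $0,1,\dots,q_{\max}$, and the initial state $0$ is never re-entered. Each control state either displays a letter of $I$ or is idle.

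The machine first reads a self-delimiting code of a formula $\chi$. It then ignores its input while it computes a winning strategy for the opponent, and it stays idle forever if there is none. Afterwards it plays that strategy. In each round it computes the replies to all letters of $O$, reads one letter, and displays the reply for one step. At all other times it is idle.

*The system.* Encode a stack $a_1a_2\cdots a_k$ over $\{1,3\}$ by $\sum_ja_j4^{-j}$. Emptiness and the top symbol are determined by membership in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$, and push and pop are affine. A configuration is then a point $y\in\mathbb R^3$, where $y_1$ is the control state.

Choose disjoint closed rational intervals $J_o\subset U=[0,1]$, one for each $o\in O$, with a common radius $\delta_0$ that is a power of $1/2$. Define $g(y,u)$ as follows.

- For control states other than $0$ and $u\in J_o$, let $g$ perform one step on the letter $o$. This is a rational affine map on each of finitely many disjoint compact boxes.
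- On $\{|y_1|\le\frac14\}\times J_o$, let $g$ be constant, equal to the successor of the initial configuration on $o$.

These sets are at positive distance from one another. Standard cutoff functions extend $g$ to a $C^\infty$ map that is computable in polynomial time and bounded by an integer $b$. Set
$$f((z,y),u)=(u,g(y,u)),\qquad X=[0,1]\times[-b-1,b+1]^3 .$$
A state carries the letter $o$ if $z\in J_o$. It is a *start* state if $|y_1|\le1/4$. It is *active* with letter $i$ if $y_1$ is within $1/4$ of a control state that displays $i$.

*The formula.* Let the code of $\chi$ have length $k$. Let $\varphi_\chi$ require that:

1. the initial state is a start state;
2. every later state carries a letter of $O$;
3. the letters at times $1,\dots,k$ spell the code of $\chi$;
4. if infinitely many positions after $k$ are active, their pairs $(o,i)$ form a word that satisfies $\chi$.

Relativizing the temporal operators to the active positions produces $\varphi_\chi$ in polynomial time.

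Suppose the protagonist wins $\chi$. From a start state, the controller spells the code. It then always plays the protagonist's next move, given the active positions seen after time $k$. It does so using the centers of the intervals $J_o$. Disturbances of size $\delta_0$ neither change these letters nor move the state out of $X$. Whatever $y$ does, it only supplies opponent moves or delays. Hence $\mathrm{Win}^{\delta_0}(\varphi_\chi)\ne\emptyset$.

Suppose instead that the opponent wins. Every solution of $\mathcal S^0$ that satisfies requirements 1–3 simulates the machine exactly. It has infinitely many active positions, and their word violates $\chi$. Hence $\mathrm{Win}^0(\varphi_\chi)=\emptyset$.

In each case only one answer to the relaxed problem is correct, and it identifies the winner. The last assertion follows from the time hierarchy theorem. ∎

## VII. Conclusion

We considered systems with a box of inputs and regular label boundaries. For generic smooth dynamics and for accessible analytic dynamics, a controller that can enforce a specification robustly can commit to a single trace after boundedly many steps, at a smaller disturbance level. Robustly complete synthesis for full LTL therefore needs neither determinization nor an infinite game. It can be carried out with polylogarithmic memory or in polylogarithmic parallel time, and generically in time linear in the size of the product. For arbitrary smooth dynamics it is at least as hard as reactive synthesis. Obtaining constants small enough for practical computation remains open.
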